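\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Prb}{\mathsf{Prb}}
\newcommand{\Adv}{\mathsf{Adv}}

\title{Minimax Optimality in Model-Free Contextual Dynamic Pricing\\ with Smooth Price Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual pricing from binary purchase feedback when no model links valuations to contexts. The seller competes with the best price function of H\"older smoothness $\beta$ on $d$-dimensional contexts. For every $d\ge1$ and $\beta>0$, we prove that the minimax regret is
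\[
T^{\frac{2\beta+d-\lambda}{3\beta+d-\lambda}+o(1)},\qquad \lambda=\min\Bigl\{\beta,\frac{2d}{d+1}\Bigr\}.
\]
The upper bound holds for every fixed sequence of contexts and valuations. The lower bound holds for i.i.d.\ customers whose optimal price function is itself smooth. The rate is polynomially smaller than the standard bound, which corresponds to $\lambda=0$. It has a phase transition at $\beta=2d/(d+1)$. Above this point and for $d\ge2$, the bottleneck is to find a first small piece of the price surface, and this is harder than both non-contextual pricing and nonparametric estimation. For example, the exponent for $d=\beta=2$ is $7/10$. The algorithm tests random tilted price bands and reinvests their profits in nearby tests. The lower bound combines a Radon transform estimate with a multiscale martingale argument.
\end{abstract}

\section{Introduction}

Most guarantees in contextual dynamic pricing assume that a valuation equals a function of the context plus independent noise with a common law. \citet{gong24} show how little else this model needs: with Lipschitz noise and a regression oracle of complexity $\rho$, they obtain regret $\tilde{\mathcal O}(\rho^{1/3}T^{2/3})$. The model itself remains essential, because it lets a sale to one customer reveal demand at every other context. In practice, the shape of demand may change with the context and over time.

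This paper drops the model and keeps only a smooth benchmark. Valuations are arbitrary, and the seller competes with all $\beta$-H\"older price functions. There are two natural guesses for the regret. If the cost of searching over prices multiplies the cost of learning a function, the exponent is $\frac{2\beta+d}{3\beta+d}$, which Exp4 attains. If the costs add, it is $\max\{\frac23,\frac{\beta+d}{2\beta+d}\}$. We show that both guesses fail when $d\ge2$ and $\beta>2d/(d+1)$. For all $d$ and $\beta$, the exponent is
\begin{equation}\label{eq:exp}
e^*=\frac{2\beta+d-\lambda}{3\beta+d-\lambda},\qquad \lambda=\min\Bigl\{\beta,\frac{2d}{d+1}\Bigr\}.
\end{equation}

\subsection{Contributions}

\textbf{An algorithm for every smoothness level.}
Theorem~\ref{thm:upper} gives regret $T^{e^*}\exp(\mathcal O(\sqrt{\log T}))$. It requires no stochastic model, no continuity of demand and no unimodality of revenue. Table~\ref{tab} compares it with earlier bounds.

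\textbf{A matching lower bound.}
Theorem~\ref{thm:upper} rules out regret $T^{e^*-\delta}$ for every $\delta>0$. Its main content is the smooth regime $\beta>2d/(d+1)$. There the hard instance hides a thin ridge of extra revenue along a random smooth surface. The proof shows that an adaptive seller can neither hit a piece of the ridge nor pool weak evidence from many pieces.

\textbf{A geometric explanation.}
The critical smoothness solves $\lambda+d(\lambda-1)=d$. The left side counts the possible heights and slopes of a price surface, and the right side counts the locations where they can be tested. Derivatives beyond the first never need to be guessed, however large $\beta$ is.

\begin{table}[ht]
\centering\small
\caption{Regret exponents against $\beta$-H\"older price functions.}\label{tab}
\begin{tabular}{lccc}
\toprule
Result & General exponent & $d=2,\ \beta=2$ & $d=3,\ \beta=3$\\
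\midrule
Exp4 on a cover \citep{auer} & $\frac{2\beta+d}{3\beta+d}$ & $3/4$ & $3/4$\\[3pt]
Standard lower bounds & $\max\{\frac23,\frac{\beta+d}{2\beta+d}\}$ & $2/3$ & $2/3$\\[3pt]
Theorems~\ref{thm:upper} and~\ref{thm:upper} & $\frac{2\beta+d-\lambda}{3\beta+d-\lambda}$ & $7/10$ & $5/7$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Dynamic pricing.}
The non-contextual rate $T^{2/3}$ is due to \citet{kl}. For additive noise, \citet{tullii} attain it for linear valuations and obtain exponent $\frac{2\beta+d}{3\beta+d}$ for H\"older valuations. Later work treats discontinuous noise \citep{xw26} and smoother noise \citep{gong26}. \citet{chen} and \citet{fan} exploit curvature or unimodality of revenue. \citet{xw22} compete with linear price functions without a valuation model, and our problem is the nonparametric version of theirs.

\textbf{Contextual bandits.}
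The closest work is \citet{cggg}, who study Lipschitz policies against an oblivious adversary. Under bandit feedback they prove $\tilde{\mathcal O}(T^{(d+2)/(d+3)})$ and note that the lower bound of \citet{slivkins} does not seem to apply. \citet{eldowa} treat H\"older policies with two evaluations per round. Obliviousness is known to matter for switching regret \citep{mz,qw,zhang}.

\textbf{Techniques.}
Copying and perturbing a neighbor's solution is the idea of PatchMatch \citep{barnes}. Our hierarchy of jumps resembles those in long-range percolation \citep{biskup}, and the outer loop is a form of boosting \citep{schapire}. Unpredictable paths were used to hide signals from non-adaptive tests by \citet{maze}. Our incidence bound follows the multilinear approach to Radon transforms \citep{drury}. We also use the classical Rademacher--Menshov dyadic decomposition.

\subsection{Notation and organization}
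Let $T\ge2$ and $\Lambda=\lceil\log_2T\rceil+1$. Constants, including those in $\lesssim$, depend only on $d$ and $\beta$ unless stated otherwise. Section~\ref{sec:model} defines the problem, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} states the bounds. Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

In round $t\le T$ the seller sees $x_t\in[0,1]^d$, posts $p_t\in[0,1]$ and observes $y_t=\ind{v_t\ge p_t}$, where $v_t\in[0,1]$ is the valuation. The revenue of price $p$ is $r_t(p)=p\,\ind{v_t\ge p}$.

Put $r=\lceil\beta\rceil-1$. Let $\cH$ be the set of functions $\pi:[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are $(\beta-r)$-H\"older with constant $1$. The seller knows $d$, $\beta$ and $T$. The regret is
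\[
\Reg(T)=\sup_{\pi\in\cH}\E\sum_{t=1}^T\bigl[r_t(\pi(x_t))-r_t(p_t)\bigr].
\]
The upper bound uses only the following assumption.

\begin{assumption}[Oblivious Customers]\label{as:obl}
The sequence $(x_t,v_t)_{t\le T}$ is chosen before play, independently of the seller's randomization.
\end{assumption}

The lower bound holds in a much smaller class, where $\Reg(T)$ is the regret against the unrestricted optimal price.

\begin{assumption}[Smooth Optimal Price]\label{as:iid}
The pairs $(x_t,v_t)$ are i.i.d., $x_t$ is uniform, and some $\pi^*\in\cH$ satisfies $\pi^*(x)\in\arg\max_p p\,\PP(v_t\ge p\mid x_t=x)$ for all $x$.
\end{assumption}

Both bounds use a hierarchy of grids with integer parameters $R$ and $H$. Put $h=R^{-H}$. For $0\le k\le H$, partition $[0,1]^d$ into \emph{level-$k$ boxes} of side $h_k=R^kh$. Level-$0$ boxes are \emph{cells}. A level-$k$ box contains $s_k=R^{kd}$ cells, and there are $M=s_H=h^{-d}$ cells in all. The center of a box $X$ is $x_X$.

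\section{The Algorithm}\label{sec:alg}

Set $R=2^{\lceil\sqrt{\log_2T}\rceil}$, let $H$ be the least integer with $h\le T^{-1/(3\beta+d-\lambda)}$, and put $\varepsilon=h^\beta$.

\textbf{Overview of Algorithm Design.}
The main subroutine is an \emph{improver}. It receives at most $T$ rounds, each with a baseline price $b_t$, and tries to earn more than the baseline. It tests price bands in individual cells and uses each success to pay for further tests. The final algorithm stacks polylogarithmically many improvers.

\subsection{Discretization into Price Bands}

For $\pi\in\cH$ and a cell $c$, take the Taylor polynomial of order $r$ at $x_c$ and round its coefficients to $\varepsilon\mathbb Z$. Subtract a suitable constant times $\varepsilon$, round the values down to $\varepsilon\mathbb Z$, and clip at zero. This gives a function $\pi_c$ with $\pi-C\varepsilon\le\pi_c\le\pi$ on $c$. Only $T^{\mathcal O(1)}$ such functions arise. Write $\bar\pi$ for the function that equals $\pi_c$ on each cell $c$.

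The \emph{label} $a_\pi(c)$ records $\pi(x_c)$ rounded to $h^\lambda\mathbb Z$. If $\lambda>1$, it also records $\nabla\pi(x_c)$ rounded to $h^{\lambda-1}\mathbb Z^d$. The \emph{band} with label $a$ is $\{\pi_c:a_\pi(c)=a\}$. Define
\[
\mathcal A_c=\{a_\pi(c):\pi\in\cH\},\qquad W(c,a,c')=\{a_\pi(c'):\pi\in\cH,\ a_\pi(c)=a\}.
\]

\begin{lemma}\label{lem:band}
The functions in a band take at most $B=\lceil Ch^{\lambda-\beta}\rceil$ values at each context. Moreover $|\mathcal A_c|\le C_0M$, and $|W(c,a,c')|\le C_0s_k$ whenever $c$ and $c'$ lie in the same level-$k$ box.
\end{lemma}

Thus one random guess per cell has a constant chance of finding a correct band somewhere. Thicker bands would cost more to test. In the smooth regime, thinner bands would all miss.

\subsection{Testing and Exploiting Bands}

Put $g=C_2\Lambda^3R^d\sqrt{BT/M}$. The improver draws $n$ uniformly among the powers of two in $[g,T/M]$. If there are none, it always posts $b_t$. Otherwise it sets
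\[
F=\frac{2T}{nM},\qquad \Phi=\lceil C_1F\Lambda^2R^{2d}\rceil,\qquad J=32(H+1)^2\Phi,\qquad q=\frac1{2J+2}.
\]
We choose $C_1$ large and then $C_2$ large. This gives $g\ge1$ and
\begin{equation}\label{eq:snr}
qg\ge qg^2/n\ge C_3B\Lambda
\end{equation}
for a constant $C_3$ as large as needed.

The visits to each cell are split into consecutive \emph{episodes} of $n$ visits. The last may be incomplete, and there are at most $FM$ episodes in all. At the start of an episode, the search of Section~\ref{sec:search} supplies an ordered list of bands. The first $J$ occupy slots $1,2,\dots$ in order, and the rest are ignored.

Each occupied slot runs a \emph{test}. This is a fresh copy of Exp4.P \citep{exp4p} whose experts are the band's functions and the baseline. It is tuned for $\lceil2qn\rceil$ updates, after which it follows the baseline. In each round of the episode, every test draws a recommendation from its current distribution. The round is then assigned independently as follows.
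\begin{itemize}
\item It goes to each slot $i\in\{0,\dots,J\}$ with probability $q$. An occupied slot posts its recommendation and updates. Slot $0$ and empty slots post $b_t$.
\item With probability $1/2$ it is an \emph{exploitation} round. A copy of loss-based Exp3, restarted in each episode, chooses among the baseline and the tests' recommendations. Its learning rate is $32\ln T/g$. Its initial weights are $1$ for the baseline and $T^{-2}$ for each test.
\end{itemize}
At the end of a complete episode, a test \emph{passes} if its slot earned at least $qg/2$ more than slot $0$. The first passing test in the list, if there is one, \emph{wins} the episode.

\subsection{Search by Reinvestment}\label{sec:search}

A \emph{probe} is an entry in an episode's list. Probes are created by \emph{campaigns}. A level-$k$ campaign makes $\Phi s_{k-1}$ independent draws, and the probes it creates have \emph{rank} $k-1$. The \emph{family} of a probe consists of itself and all its descendants.

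\begin{enumerate}
\item A probe of rank $j$, with cell $c$ and label $a$, may launch one campaign at each level $k=1,\dots,j$. It launches level $k$ as soon as its family has $s_{k-1}$ wins.
\item Each draw of that campaign picks $i\in\{1,\dots,T\}$ with probability proportional to $1/i$. It places a probe in the $i$-th episode to start after the launch in the level-$k$ box containing $c$, if that episode exists. If the episode has cell $c'$, the label is uniform in $W(c,a,c')$.
\item One \emph{root} campaign of level $H+1$ is launched at time zero. It follows the same rule on the whole cube, with labels uniform in $\mathcal A_{c'}$.
\item Lists are sorted in depth-first order of this genealogy. A probe precedes its descendants, its campaigns are ordered by level, and their draws are ordered by number.
\end{enumerate}

\subsection{Stacking the Improvers}

Let $\alpha\asymp\Lambda^{-3}$ be as in Lemma~\ref{lem:improve} below, and put $I=\lceil\ln T/\alpha\rceil$. Choose probabilities $\mu_i\propto(1-\alpha)^{-i}$ for $0\le i\le I$, and start $I$ independent improvers. In round $t$:
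\begin{enumerate}
\item Set $p_t^0=0$. For $i=1,\dots,I$, let $p_t^i$ be the price that improver $i$ would post if its next input were context $x_t$ with baseline $p_t^{i-1}$.
\item Draw $i_t\sim\mu$ and post $p_t^{i_t}$. Only improver $i_t$ records the round. The others keep their previous states.
\end{enumerate}

\section{Regret Analysis}\label{sec:analysis}

\subsection{Upper Bounds}

Fix $\pi\in\cH$ and a deterministic input $(x_t,v_t,b_t)$ of length at most $T$ for one improver. Its \emph{gain} is $\sum_t[r_t(p_t)-r_t(b_t)]$, and the benchmark's advantage is $\Adv=\sum_t[r_t(\bar\pi(x_t))-r_t(b_t)]$. An episode is \emph{good} if it is complete and contributes at least $g$ to $\Adv$. Let $\cS$ be the set of good episodes, $\Win$ the number of wins and $\Prb$ the number of probes. The first two lemmas are conditional on $n$.

\begin{lemma}\label{lem:test}
There is an event $\mathcal E$ of probability at least $1-T^{-2}$, determined by the slot assignments and the tests' randomness, on which:
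\begin{enumerate}
\item[(a)] in a good episode of cell $c$, the band $a_\pi(c)$ would pass in every slot $1,\dots,J$;
\item[(b)] for all values of the search draws, the gain averaged over the randomness of Exp3 is at least $g\,\Win/16-qg\,\Prb$.
\end{enumerate}
\end{lemma}

The next lemma is the core of the upper bound. Wrong bands may also win, attract investment and block correct ones. The search nevertheless wins a constant fraction as many episodes as there are good ones.

\begin{lemma}\label{lem:search}
We always have $\Prb\le\Phi(M+H\,\Win)$. On $\mathcal E$, if $|\cS|\ge3^{H+3}M$, the average of $\Win$ over the search draws is at least $|\cS|/16$.
\end{lemma}

\begin{lemma}\label{lem:improve}
The expected gain is at least $\alpha\,\Adv-\Gamma$, where $\alpha=2^{-12}\Lambda^{-3}$ and $\Gamma=C3^HgM$.
\end{lemma}

Each improver therefore removes a fraction $\alpha$ of the regret left by the one below it.

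\begin{theorem}\label{thm:upper}
For every $d\ge1$ and $\beta>0$, under Assumption~\ref{as:obl}, the algorithm of Section~\ref{sec:alg} satisfies
$\Reg(T)\le T^{e^*}\exp(C\sqrt{\log T})$.
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $\beta>0$ and $\delta>0$. For all large $T$ and every pricing algorithm, some instance satisfying Assumption~\ref{as:iid} has $\Reg(T)\ge T^{e^*-\delta}$.
\end{theorem}

\subsubsection{Sketch of Construction}
Start from a flat revenue curve and add a ripple of height and width about $\varepsilon$ along a random smooth surface. Each cell flips the ripple by an independent sign. To learn a sign, the seller must post about $\varepsilon^{-2}$ prices near the surface within one cell. Since $d+1$ points determine a hyperplane, a moment bound of order $d+1$ shows that this is unlikely in all cells when $T\varepsilon^3h^{d(d-1)/(d+1)}\ll1$.

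The seller might still pool weak evidence across cells. To prevent this, the surface receives an independent random tilt in every box of the hierarchy. The ripple has vanishing moments, so different tilts are almost orthogonal. At each level, averaging over the tilt removes at least as much evidence as pooling adds.

\section{Discussions}\label{sec:disc}

\subsection{Valuation Models and General Rewards}
Theorem~\ref{thm:upper} bounds the regret against the optimal price in any valuation model whose optimal price function lies in $\cH$. The noise may be additive, multiplicative or context-dependent. Under additive noise with multimodal revenue the optimal price can jump, so our setting and that of \citet{gong24} are not nested. The proof uses only that rewards lie in $[0,1]$ and satisfy $r_t(p-u)\ge r_t(p)-u$ for $0\le u\le p$. It therefore also covers Lipschitz contextual bandits with scalar actions.

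\subsection{Customers Who React to Past Prices}
Obliviousness cannot be removed from Theorem~\ref{thm:upper}. Our proof of this fact withdraws an opportunity once it has been tested, a device also used by \citet{mz} and \citet{qw}.

\begin{proposition}\label{prop:adapt}
If the law of $v_t$ may depend on earlier contexts and prices, the minimax regret is $T^{(2\beta+d)/(3\beta+d)}$ up to logarithmic factors.
\end{proposition}

\section{Conclusion}
Equation~\eqref{eq:exp} gives the minimax exponent of model-free contextual pricing at every dimension and smoothness, for both i.i.d.\ and arbitrary oblivious customers. The bounds match up to $T^{o(1)}$, and the exact lower-order factor remains open. Two further questions are the cost of not knowing $\beta$ and the exponent when several products are priced together.

\appendix

\section{Proofs for Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:band}}
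If $\lambda\le1$, members of $\cH$ are $\lambda$-H\"older. If $\lambda>1$, their gradients are $(\lambda-1)$-H\"older, because $\lambda\le\min\{\beta,2\}$. Take two members with the same label at $c$. On the level-$k$ box containing $c$, their values differ by $\lesssim h_k^\lambda$. If $\lambda>1$, their gradients differ there by $\lesssim h_k^{\lambda-1}$.

The case $k=0$ gives the bound $B$, since band functions take values in $\varepsilon\mathbb Z$. For general $k$, the number of possible labels at $c'$ is
\[
\lesssim(h_k/h)^{\lambda+d\max\{\lambda-1,0\}}\le(h_k/h)^d=s_k,
\]
where we used $\lambda\le2d/(d+1)$. The same count with $h_k=1$ bounds $|\mathcal A_c|$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}
We use Theorem 2 of \citet{exp4p} in the following form. Suppose $N$ experts, including the uniform one, choose among $K$ actions for at most $m$ rounds. Then Exp4.P has regret at most $6\sqrt{Km\ln(N/\delta)}$ with probability $1-\delta$. We relabel the actions in each round, so that $K=B+1$, and take $\delta=T^{-C}$.

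Give every triple (episode, slot, band) its own randomness. Its test is then defined whether or not the search requests it. There are $T^{\mathcal O(1)}$ triples. For a price sequence $p$ in an episode, let $A(p)$, $A_i(p)$ and $A_*(p)$ be its revenue on all rounds, on slot $i$ and on exploitation rounds, respectively.

Let $\mathcal E$ be the event that the following hold for all triples. The slot has at most $2qn$ rounds. The test has regret at most $qg/16$ on those rounds. Finally,
\[
|A_i(p)/q-A(p)|\le g/32\quad(0\le i\le J),\qquad |2A_*(p)-A(p)|\le g/32,
\]
where $p$ is the baseline, $\bar\pi$, or the test's recommendations. A recommendation is independent of the assignment of its own round. So Bernstein's inequality for martingales, the Exp4.P bound and \eqref{eq:snr} give $\PP(\mathcal E)\ge1-T^{-2}$.

On $\mathcal E$, a test of $a_\pi(c)$ in a good episode beats slot $0$ by at least $q(g-g/8)$. This proves (a). Any passing test $p$ satisfies $A_*(p)-A_*(b)\ge(g/2-g/8)/2\ge g/8$. Every test loses at most $qg/16$ to the baseline in its own slot.

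Condition on the assignments, the tests and the search draws. The input to Exp3 is then fixed. With $m\ge1$ tests, initial weights $w_j$ and learning rate $\eta$, its expected regret to option $j$ is at most
\[
\eta^{-1}\ln\Bigl(\sum\nolimits_iw_i/w_j\Bigr)+\eta n(m+1)/2.
\]
By \eqref{eq:snr}, this is at most $mqg/2$ for the baseline and $g/16+mqg/2$ for a test. An episode without tests has zero gain. Summing over episodes proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:search}}
Fix the outcomes of all potential tests, and attach independent randomness to every potential draw.

\textbf{Order of revelation.}
A probe's episode, label, position and outcome depend only on its own draw and on earlier draws in depth-first order. Indeed, the launch of a campaign is triggered by earlier probes, and later probes cannot take an earlier probe's slot or win. We may therefore reveal the draws in depth-first order, following each one over the entire horizon.

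\textbf{Accounting.}
A level-$k$ campaign with $k\le H$ makes $\Phi s_{k-1}$ draws. It is triggered by $s_{k-1}$ wins of its owner and of the owner's descendants of rank at most $k-2$. Owners have rank at least $k$, so for fixed $k$ these sets of wins are disjoint. Hence, within any family or depth-first initial segment of one, and at any time,
\begin{equation}\label{eq:acct}
\#\{\text{draws of non-root campaigns launched so far}\}\le\Phi H\cdot\#\{\text{wins so far}\}.
\end{equation}
The same holds for the whole search and its initial segments. Adding the root's $\Phi M$ draws proves the first assertion.

\textbf{Chains.}
Let $E_X$ be the number of episodes in a box $X$. For $X$ of level $k\ge1$, write $s(X)=s_k$ and define
\[
m(X)=4s_k+\lceil E_X/F\rceil+2D(X),\qquad D(X)=\sum_{X'}\bigl(m(X')+s(X')\bigr),
\]
where $X'$ ranges over the boxes in $X$ of levels $1,\dots,k-1$. By induction, the sum of $m(X)+s(X)$ over level $k$ is at most $7\cdot3^{k-1}M$. Regard the cube also as a box of level $H+1$. For this box, $D\le\frac72\,3^HM$.

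A \emph{$k$-chain with head $e$} is a sequence $Y_0=\{e\},Y_1,\dots,Y_k$ of sets of complete episodes with two properties. For $j\ge1$, the set $Y_j$ consists of $m(X_j)$ episodes in the level-$j$ box $X_j$ containing $e$. All of $Y_{j-1}$ ends before any of $Y_j$ starts.

Any set $Y$ of complete episodes in a level-$k$ box $X$ contains at least $|Y|-D(X)$ heads of $(k-1)$-chains inside $Y$. To see this, process levels $j=k-1,\dots,1$. If a level-$j$ box $X'$ has fewer than $m(X')$ remaining episodes, remove them all. Otherwise reserve and remove the $m(X')$ that start last. Also remove those still running when the first reserved episode starts, of which there is at most one per cell. At most $D(X)$ episodes are removed. Each survivor heads the chain formed by the reserved sets of its boxes.

\textbf{Induction.}
Put $J_0=(H+1)\Phi$. At a given point in depth-first order, call an episode \emph{$k$-free} if it is good, no earlier probe wins it, and it holds at most $(H+1-k)J_0$ earlier probes.

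\emph{Claim.} Let $0\le k\le H$. Suppose a probe of rank at least $k$ is placed in an episode $e$ of cell $c$ with label $a_\pi(c)$. Suppose $e$ heads a $k$-chain whose episodes are $k$-free just before this probe. Then, with conditional probability at least $1-k/(2H+2)$, the probe and the descendants from its first $k$ campaigns have $s_k$ wins by the end of $Y_k$.

For $k=0$, the probe has position at most $J$ and wins by Lemma~\ref{lem:test}(a). Let $k\ge1$. By induction, except with probability $(k-1)/(2H+2)$, the level-$k$ campaign is launched before $Y_k$ starts. Condition on this. Let $X$ be its box and $\tau$ the end of $Y_k$.

Consider one of its draws, and suppose the part of the family preceding that draw has fewer than $s_k$ wins by $\tau$. By \eqref{eq:acct}, that part places at most $J_0s_k$ probes in $Y_k$. So at most $2s_k$ episodes of $Y_k$ fail to be $(k-1)$-free. The rest contain at least
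\[
m(X)-2s_k-D(X)\ge E_X/(2F)
\]
heads of $(k-1)$-free $(k-1)$-chains. The draw selects any given head with probability at least $1/(\Lambda E_X)$. It selects the correct label with probability at least $1/(C_0s_k)$. By induction, its family then has $s_{k-1}$ wins by $\tau$ with probability at least $1/2$.

Call a draw successful if its family has $s_{k-1}$ wins by $\tau$, or if the target of $s_k$ wins was already met by the preceding part. Each draw is successful with conditional probability at least $1/(4C_0F\Lambda s_k)$, and $R^d$ successes meet the target. The number of successes dominates a binomial variable with mean
\[
\frac{\Phi}{4C_0F\Lambda R^d}\ge16(H+1)R^d.
\]
Chebyshev's inequality bounds the failure probability by $1/(2H+2)$, which proves the claim.

\textbf{The root.}
Repeat this argument with $Y=\cS$ and target $s=\lceil|\cS|/8\rceil\ge M$. Before the target is met, there are at most $\Phi(M+Hs)\le J_0s$ relevant probes. So there are at least $|\cS|-2s-\frac72\,3^HM\ge|\cS|/2$ heads of $H$-free $H$-chains. Each of the $\Phi M$ draws is successful with conditional probability at least $|\cS|/(4C_0F\Lambda M^2)$. We need $\lceil s/M\rceil$ successes, and the binomial mean is at least $16$ times that. Hence $\Win\ge|\cS|/8$ with probability at least $1/2$.\qed

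\subsection{Proof of Lemma~\ref{lem:improve}}
In each cell, scan the visits and close an interval whenever its advantage reaches $2\Lambda g$. Each closed interval has advantage at most $4\Lambda g$, and the remainder has less than $2\Lambda g$. This yields at least $\Adv/(4\Lambda g)-M$ disjoint intervals in total.

Each interval is a union of at most $2\Lambda$ dyadic intervals of visits. One of them has advantage at least $g$, and hence length at least $g$. At most $M$ of the selected dyadic intervals are longer than $T/M$. So either $\Adv\le8\Lambda gM$, or some admissible $n$ has
\[
|\cS|\ge\Adv/(4\Lambda^2g)-2M.
\]

Since $q\Phi(H+1)\le1/64$, Lemmas~\ref{lem:test} and~\ref{lem:search} show that the expected gain given any admissible $n$ is at least
\[
\frac g{32}\E[\Win\,\ind{\mathcal E}]-gM-1\ge2^{-10}g\max\{|\cS|-3^{H+3}M,0\}-2gM.
\]
Each admissible $n$ has probability at least $1/\Lambda$. If there is none, the gain is zero. The lemma follows in all cases.\qed

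\subsection{Proof of Theorem~\ref{thm:upper}}
Fix the customer sequence and $\pi\in\cH$. Let $\varrho_i=\E\sum_{t\le T}[r_t(\bar\pi(x_t))-r_t(p_t^i)]$. Condition on all the indices $i_t$ and on the randomness of the improvers below $i$. The input to improver $i$ is then deterministic, so Lemma~\ref{lem:improve} applies. The index $i_t$ is independent of $(p_t^{i-1},p_t^i)$, so taking expectations gives
\[
\mu_i(\varrho_{i-1}-\varrho_i)\ge\alpha\mu_i\varrho_{i-1}-\Gamma,
\qquad\text{that is,}\qquad \mu_i\varrho_i\le\mu_{i-1}\varrho_{i-1}+\Gamma .
\]
Also $\mu_0\varrho_0\le(1-\alpha)^IT\le1$. Lowering a price by $u$ loses at most $u$, and therefore
\[
\Reg(T)\le C\varepsilon T+(I+1)(1+I\Gamma)\lesssim h^\beta T+\Lambda^{11}3^HR^d\sqrt{T\,h^{-(\beta+d-\lambda)}}.
\]
Both $R$ and $3^H$ are $\exp(\mathcal O(\sqrt{\log T}))$, and $h$ is within a factor $R$ of $T^{-1/(3\beta+d-\lambda)}$. This gives the result.\qed

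\section{Proofs for Lower Bounds}

We first treat $\beta\ge2d/(d+1)$, so that $\beta\ge1$. Put $d_*=d(d-1)/(d+1)$. Fix an integer $H\ge2d(d+1)$, and allow constants to depend on $H$. Set
\[
\varepsilon=c_1h^\beta,\qquad \kappa=R^{-2d},\qquad \eta=\frac1{4HR^d},
\]
where $c_1$ is a small constant. Let $R$ be the least multiple of $4$ with $T\varepsilon^3h^{d_*}\le\kappa$. For large $T$,
\begin{equation}\label{eq:par}
(T\varepsilon^3)^{d+1}h^{d^2}\le\kappa^{d+1}h^d,\qquad \varepsilon^{d+1}\le\kappa^{d+1}h^d,\qquad 2\varepsilon\le\eta.
\end{equation}

\subsection{Construction of Instances}
The \emph{core} of a box is the concentric cube of half the side. The whole cube is \emph{active}, and a child of an active box is active if it lies in that box's core. From now on, boxes and cells are active ones. Let $\chi_X$ be a rescaled copy of a fixed smooth function that is supported in $X$ and equals $1$ on its core.

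Draw $(u_0,w_0)$, and one pair $\omega_X=(u_X,w_X)$ for each box of positive level, independently from a fixed smooth density supported in $[-1,1]\times[-1,1]^d$. Write $\omega$ for all these variables, and define
\[
f_\omega(x)=\tfrac12+c_1(u_0+w_0\cdot x)+c_1\sum_{k=1}^H\ \sum_{X\text{ of level }k}h_k^\beta\Bigl(u_X+w_X\cdot\frac{x-x_X}{h_k}\Bigr)\chi_X(x).
\]
Let $\theta_X$ consist of $(u_0,w_0)$ and the variables of the strict ancestors of $X$. On a cell $c$, the surface $f_\omega$ is affine and is determined by $\theta_c$.

Fix a nonzero smooth function $\psi$ supported in $[-1,1]$, with $|\psi|,|\psi'|\le1$ and $\int y^j\psi(y)\,dy=0$ for $0\le j\le d$. A multiple of the $(d+1)$-th derivative of a bump function will do. For $z=(x,p)$, put $\psi_\omega(z)=\psi((p-f_\omega(x))/\varepsilon)$ if $x$ is in the core of a cell, and $\psi_\omega(z)=0$ otherwise. Draw independent uniform signs $\sigma_c$. Valuations lie in $[1/4,1]$, with
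\[
p\,\PP(v\ge p\mid x)=\frac14+\frac\varepsilon8\,\sigma_{c(x)}\psi_\omega(x,p),\qquad \frac14\le p\le1,
\]
where $c(x)$ is the cell of $x$. For small $c_1$, the perturbation is supported on prices in $[3/8,5/8]$. Differentiating shows that demand decreases in $p$, so this defines a distribution.

Let $\xi_\pm$ maximize $\pm\psi$. Both maxima are positive. The function
\[
\pi^*=f_\omega+\varepsilon\sum_c\xi_{\sigma_c}\chi_c
\]
is an optimal price at every context. Each level is a sum of disjointly supported bumps and has H\"older norm $\mathcal O(c_1)$. Hence $\pi^*\in\cH$ for small $c_1$, and Assumption~\ref{as:iid} holds. The cores of the cells have total volume $2^{-d(H+1)}$. So $\pi^*$ earns at least $1/4+c_2\varepsilon$ per round, with $c_2>0$.

Let $\PP$ be the joint law of $(\omega,\sigma)$ and the history. Let $\PP_0$ be the law with the same prior but with unperturbed demand $D_0(p)=1/(4p)$. Under $\PP_0$, the history is independent of $(\omega,\sigma)$. With $z_t=(x_t,p_t)$,
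\[
\frac{d\PP}{d\PP_0}=\prod_{t\le T}\bigl(1+\sigma_{c(x_t)}\psi_\omega(z_t)\zeta_t\bigr),\qquad
\zeta_t=\frac{\varepsilon\,(y_t-D_0(p_t))}{8p_tD_0(p_t)(1-D_0(p_t))},
\]
where we set $\zeta_t=0$ unless $p_t\in[3/8,5/8]$. We have $|\zeta_t|\le\varepsilon$, and under $\PP_0$ it has mean zero given the past and $z_t$.

Let $\nu_t$ be the law of $z_t$ given the history before round $t$, and put $\nu=\sum_t\nu_t$. The context marginal of $\nu$ is $T$ times Lebesgue measure. Write $\nu^c$ for its restriction to contexts in $c$.

\subsection{Preliminary}

\begin{lemma}[Incidence bound]\label{lem:inc}
Let $U$ be a cube of side $\rho\le1$. Let $f(x)=c_1(u_0+w_0\cdot x)+f_1(x)$, where $(f_1,\nu)$ is independent of $(u_0,w_0)$ under $\PP_0$. Then
\[
\E_0\bigl[\nu\{x\in U,\ |p-f(x)|\le\varepsilon\}^{d+1}\bigr]\lesssim\Lambda^d(T\varepsilon)^{d+1}\rho^{d^2}.
\]
\end{lemma}

\begin{proof}
Fix $(f_1,\nu)$ and write the power as an integral over $d+1$ points $(x^i,p^i)$, $0\le i\le d$. Let $\delta_i$ be the distance from $x^i$ to the affine span of $x^0,\dots,x^{i-1}$. Let $e_1,\dots,e_d$ be the Gram--Schmidt basis of the vectors $x^i-x^0$.

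The coordinates $(u_0+w_0\cdot x^0,\ w_0\cdot e_1,\dots,w_0\cdot e_d)$ have bounded density and bounded support. The constraints $|p^i-f(x^i)|\le\varepsilon$ are triangular in these coordinates. Their probability is thus $\lesssim\varepsilon\prod_{i=1}^d\min\{1,\varepsilon/\delta_i\}$, whatever the prices.

Since $\delta_i$ is at least the distance to a hyperplane, $\int_U\min\{1,\varepsilon/\delta_i\}\,dx^i\lesssim\Lambda\varepsilon\rho^{d-1}$. Integrating over $x^d,\dots,x^0$ in turn gives $T^{d+1}\varepsilon\rho^d(\Lambda\varepsilon\rho^{d-1})^d$.
\end{proof}

For a cell $c$ in a box $X$, and for fixed $\theta_X$ and $\nu$, define the operator
\[
(K_{c,X}\gamma)(z)=\E\bigl[\gamma(\theta_c)\psi_\omega(z)\mid\theta_X\bigr].
\]
It maps $L^2$ of the prior law of $\theta_c$ given $\theta_X$ into $L^2(\nu^c)$. Here and below, $\E[\,\cdot\mid\theta_X]$ integrates over the prior with the history held fixed.

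\begin{lemma}[Orthogonality of tilts]\label{lem:op}
If $X$ has level $k$, then
\[
\E_0\bigl(\varepsilon^2\|K_{c,X}\|^2\bigr)^{d+1}\lesssim\Lambda^d\kappa^{d+1}h^d\,s_k^{-(d-1)}.
\]
\end{lemma}

\begin{proof}
If $k=0$, then $\|K_{c,c}\|^2=\int\psi_\omega^2\,d\nu^c$. Lemma~\ref{lem:inc} and \eqref{eq:par} give the claim.

Let $k\ge1$. The number $\|K_{c,X}\|^2$ is the operator norm of the kernel $\E[\psi_\omega(z)\psi_\omega(z')\mid\theta_X]$ on $L^2(\nu^c)$. By Jensen's inequality, it suffices to treat the kernel $\mathcal C(z,z')$ obtained by averaging over $\omega_X$ alone.

Let $f'$ be $f_\omega$ without the term of $X$. Put
\[
\ell=R^{k\beta},\qquad \rho=h_k/\ell\le h,\qquad y=\frac{p-f'(x)}\varepsilon,\qquad \Delta=\frac{|x-x'|}\rho,
\]
and define $y'$ from $z'$ in the same way. Let $U_1=u_X+w_X\cdot(x-x_X)/h_k$, and let $U_2$ be the component of $w_X$ along $x'-x$. The pair $(U_1,U_2)$ has a smooth density $\varphi$ whose support and derivatives are bounded uniformly in $x,x'$. For $x,x'$ in the core of $c$,
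\[
\mathcal C(z,z')=\iint\psi(y-\ell U_1)\,\psi(y'-\ell U_1-\Delta U_2)\,\varphi(U_1,U_2)\,dU_2\,dU_1.
\]
The inner integrand lives on an interval of length $2/\Delta$. By the vanishing moments, we may subtract the degree-$d$ Taylor polynomial of $\varphi(U_1,\cdot)$ there. The outer integrand lives on an interval of length $2/\ell$. Hence
\[
|\mathcal C(z,z')|\lesssim\ell^{-1}(1+\Delta)^{-d-2}.
\]
The kernel vanishes unless $|y|,|y'|\lesssim\ell$ and $|y-y'|\lesssim1+\Delta$.

Cover the region $\{x\in c,\ |y|\lesssim\ell\}$ by \emph{tiles} $\{x\in U,\ i\le y<i+1\}$, where $U$ is a grid cube of side $\rho$. There are $\lesssim\ell(h/\rho)^d$ tiles. For fixed $z$, only $\mathcal O(2^{j(d+1)})$ tiles contribute with $1+\Delta\asymp2^j$. Schur's test therefore gives
\[
\|\mathcal C\|\lesssim\ell^{-1}\max_{\text{tiles}}\nu(\text{tile}).
\]
Bound the $(d+1)$-th power of the maximum by the sum over tiles, and apply Lemma~\ref{lem:inc} to $f'+i\varepsilon$. With \eqref{eq:par}, this gives
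\[
\E_0(\varepsilon^2\|\mathcal C\|)^{d+1}\lesssim\Lambda^d\ell^{-d}(h/\rho)^d(T\varepsilon^3)^{d+1}\rho^{d^2}
\le\Lambda^d\kappa^{d+1}h^d\,R^{-k(\beta d^2-d(d-1))}.
\]
Finally, $\beta\ge2d/(d+1)\ge2(d-1)/d$ implies $\beta d^2-d(d-1)\ge d(d-1)$.
\end{proof}

For a real sequence $Z$, let $\|Z\|_V^2$ be the maximum of $\sum_j(Z_{t_{j+1}}-Z_{t_j})^2$ over increasing sequences of times. Then $\|\cdot\|_V$ is a seminorm, and
\[
\sup_t|Z_t-Z_0|\le\|Z\|_V,\qquad \|ZZ'\|_V\le\sup|Z|\,\|Z'\|_V+\sup|Z'|\,\|Z\|_V.
\]

\begin{lemma}\label{lem:var}
Let $(Z_t)_{t\le T}$ be a martingale with increments at most $a$ in absolute value and predictable quadratic variation $\langle Z\rangle$. For every fixed $m\ge2$,
\[
\E\|Z\|_V^m\le C_m\Lambda^m\bigl(\E\langle Z\rangle^{m/2}+a^m\bigr).
\]
\end{lemma}

\begin{proof}
Every interval is a union of dyadic intervals, with at most two of each length. So $\|Z\|_V\le\sqrt2\sum_{j<\Lambda}S_j$, where $S_j$ is the square function of $Z$ sampled at multiples of $2^j$. Apply the inequalities $\E S_j^m\le C_m\E|Z_T-Z_0|^m$ and $\E|Z_T-Z_0|^m\le C_m(\E\langle Z\rangle^{m/2}+a^m)$ from \citet{burk}.
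\end{proof}

\subsection{Information Bounds}
We define a stopped likelihood ratio for every box, starting from the cells. For a cell $c$, put
\[
L_t^\pm=\prod_{s\le t,\ x_s\in c}\bigl(1\pm\psi_\omega(z_s)\zeta_s\bigr),\qquad \hat Z_t^c=\frac{L_t^++L_t^-}2.
\]
For a box of positive level, put
\[
\hat Z_t^X=\E\Bigl[\prod_{X'\text{ child of }X}Z_t^{X'}\Bigm|\theta_X\Bigr].
\]
In both cases, let $\tau_X$ be the first time $t$ at which $\|(\hat Z_s^X)_{s\le t}\|_V\ge\eta$, or $\infty$ if there is none. Let $Z^X$ be $\hat Z^X$ stopped at $\tau_X$. Also let $N^c$ be $(L^+-L^-)/2$ stopped at $\tau_c$.

The process $Z^X$ depends only on $\theta_X$ and the history. It is a positive $\PP_0$-martingale starting at $1$, because only one child changes in each round. Each step multiplies it by a number in $[1-\varepsilon,1+\varepsilon]$. Its increments are therefore at most $2\varepsilon$ in absolute value, and $\|Z^X\|_V\le2\eta$ always. By the choice of $\eta$,
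\begin{equation}\label{eq:prod}
\text{a product $P$ of at most $HR^d$ such processes has }\sup P\le2\text{ and }\|P\|_V\le1.
\end{equation}
This remains true if some of the factors are stopped earlier.

\begin{lemma}\label{lem:stop}
We have $\sum_X\PP_0(\tau_X\le T)\to0$ as $T\to\infty$, uniformly over algorithms.
\end{lemma}

\begin{proof}
For $x_t\in c$ and $t\le\tau_c$, the increments of $Z^c$ and $N^c$ are $\zeta_t\psi_\omega(z_t)N^c_{t-1}$ and $\zeta_t\psi_\omega(z_t)Z^c_{t-1}$, respectively. In particular, $\langle N^c\rangle\le4\varepsilon^2\|K_{c,c}\|^2$. Lemmas~\ref{lem:op} and~\ref{lem:var} and \eqref{eq:par} give
\begin{equation}\label{eq:N}
\E_0\|N^c\|_V^{2(d+1)}\lesssim\Lambda^C\kappa^{d+1}h^d.
\end{equation}

Fix $X$ of level $k$. Unrolling the recursion shows that, when $x_t\in c\subseteq X$,
\[
Z_t^X-Z_{t-1}^X=\zeta_t\,(K_{c,X}\gamma_t^c)(z_t),\qquad
\gamma_t^c=N^c_{t-1}\prod_{Y}Z_{t-1}^{Y}\prod_{c\subseteq X'\subseteq X}\ind{t\le\tau_{X'}}.
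\]
Here $Y$ ranges over the siblings of the boxes $X'$ with $c\subseteq X'\subsetneq X$. The process $\gamma^c$ is predictable, and $\gamma_1^c=0$. Its indicator factor jumps at most once. So \eqref{eq:prod} and the product rule give $\|\gamma^c\|_V\le5\|N^c\|_V$ for every history and every $\theta_c$.

Write $\gamma_t^c$ as a sum of at most $\Lambda$ increments $\gamma^c(I)$ over dyadic time intervals $I$. Since $\sum_t\nu_t=\nu$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_t\int_{x\in c}(K_{c,X}\gamma_t^c)^2\,d\nu_t
&\le\Lambda\sum_I\|K_{c,X}\gamma^c(I)\|_{L^2(\nu^c)}^2\\
&\le\Lambda^2\|K_{c,X}\|^2\,\E\bigl[\|\gamma^c\|_V^2\mid\theta_X\bigr].
\end{align*}
This holds for every history, so it covers adaptive prices. Consequently,
\[
\langle Z^X\rangle\le25\Lambda^2\sum_{c\subseteq X}\varepsilon^2\|K_{c,X}\|^2\,\E\bigl[\|N^c\|_V^2\mid\theta_X\bigr].
\]
The sum has at most $s_k$ terms. Apply the inequalities of H\"older, Cauchy--Schwarz and Jensen, followed by Lemma~\ref{lem:op} and \eqref{eq:N}:
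\begin{align*}
\E_0\langle Z^X\rangle^{\frac{d+1}2}
&\lesssim\Lambda^Cs_k^{\frac{d-1}2}\sum_{c\subseteq X}\Bigl(\E_0(\varepsilon^2\|K_{c,X}\|^2)^{d+1}\cdot\E_0\|N^c\|_V^{2(d+1)}\Bigr)^{1/2}\\
&\lesssim\Lambda^C\kappa^{d+1}s_kh^d .
\end{align*}
There are at most $1/(s_kh^d)$ boxes of level $k$. Markov's inequality, Lemma~\ref{lem:var} with $m=d+1$, and \eqref{eq:par} now give
\[
\sum_X\PP_0(\tau_X\le T)\lesssim\Lambda^C(\kappa/\eta)^{d+1}\lesssim\Lambda^CR^{-d(d+1)}.
\]
This tends to zero because $R$ grows as a power of $T$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}
Let $\tilde\PP$ be the law in which the perturbation inside each box $X$ is switched off after time $\tau_X$. Its density with respect to $\PP_0$ is
\[
\tilde L=\prod_t\Bigl(1+\sigma_{c(x_t)}\psi_\omega(z_t)\zeta_t\prod_{X\ni x_t}\ind{t\le\tau_X}\Bigr).
\]
Fix a box $X$. By independence of the prior across subtrees, $\E[\tilde L\mid\theta_X]$ is a product of stopped values of $Z^X$ and of the processes $Z^Y$, where $Y$ ranges over the siblings of $X$ and of its ancestors. By \eqref{eq:prod}, this product is at most $2$. Hence
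\begin{equation}\label{eq:change}
\tilde\E\,G\le2\,\E_0G\quad\text{for every nonnegative function $G$ of $\theta_X$ and the history.}
\end{equation}

By \eqref{eq:change} and Lemma~\ref{lem:stop}, with $\tilde\PP$-probability $1-o(1)$ no box stops. The densities of $\tilde\PP$ and $\PP$ agree on that event, so the two laws are at total variation distance $o(1)$.

Let $G_c$ count the rounds with $x_t\in c$ and $|p_t-f_\omega(x_t)|\le\varepsilon$. Integrating over $u_0$ gives $\sum_c\E_0G_c\lesssim\varepsilon T$. By \eqref{eq:change} and the total variation bound, $\E\sum_cG_c=o(T)$. The seller thus earns at most $T/4+o(\varepsilon T)$, while $\pi^*$ earns at least $T/4+c_2\varepsilon T$. Some instance therefore has
\[
\Reg(T)\gtrsim\varepsilon T\asymp T^{1-\frac{\beta}{3\beta+d_*-2d/H}}.
\]
Taking $H$ large in terms of $\delta$ proves the theorem for $\beta\ge2d/(d+1)$.

For $\beta<2d/(d+1)$, the standard Assouad argument suffices. Use the same instances with $f_\omega\equiv1/2$, all cells active, and $h=1/\lceil T^{1/(2\beta+d)}\rceil$. By the chain rule and Pinsker's inequality, the laws of the history given $\sigma_c=1$ and $\sigma_c=-1$ are at total variation distance $\lesssim\varepsilon\sqrt{Th^d}\le c_1$. So the seller earns at most $1/4+Cc_1\varepsilon$ per round. The optimal price earns at least $1/4+c_2\varepsilon$, with $C$ and $c_2$ independent of $c_1$. For small $c_1$, we obtain $\Reg(T)\gtrsim\varepsilon T\asymp T^{(\beta+d)/(2\beta+d)}=T^{e^*}$.\qed

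\section{Proof of Proposition~\ref{prop:adapt}}
For the upper bound, run Exp4 on the functions $\bar\pi$. They use $\mathcal O(h^{-\beta})$ prices, and their log-cardinality is $\mathcal O(M\Lambda)$. The regret is $\lesssim h^\beta T+\sqrt{T\Lambda h^{-d-\beta}}$, also against adaptive valuations. Take $h\asymp T^{-1/(3\beta+d)}$.

For the lower bound, put $\varepsilon=c_1h^\beta$. In the core of every cell, place $K\asymp1/\varepsilon$ ripples $\psi$ with disjoint supports in $[3/8,5/8]$. Use the same centers in all cells, and independent signs. Remove a ripple once $m=\lfloor c_3/(\varepsilon^2\Lambda)\rfloor$ prices have been posted in it.

The posterior log-odds of each sign is a sum of at most $m$ terms. Each term has size $\mathcal O(\varepsilon)$ and conditional mean $\mathcal O(\varepsilon^2)$. By Azuma's inequality, all posterior means stay $\mathcal O(\sqrt{c_3})$ with probability $1-1/T$. So the seller earns at most $T/4+\mathcal O(\sqrt{c_3}\,\varepsilon T+1)$.

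Choose $h\asymp(T\Lambda)^{-1/(3\beta+d)}$ so that $T/m\le MK/2$. At least half of the ripples are then present at all times. Pick a center uniformly at random, and consider the member of $\cH$ that follows the peak of that ripple in every cell. It earns at least $T/4+c_2\varepsilon T/2$ in expectation. For small $c_3$, the regret is $\gtrsim\varepsilon T$, as claimed.\qed

\end{document}
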